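\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{Reg}}
\newcommand{\HPS}{\mathsf{HPS}}
\newcommand{\bp}{\bar\pi}
\newcommand{\bt}{\bar\theta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Posted-Price Auctions with a Strategic Buyer\\ Who Doubts the Seller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for repeated posted-price auctions assume that the strategic buyer is certain which algorithm the seller runs. We assume only that she gives it some probability $\pi>0$ and leave her other beliefs arbitrary. We determine the minimax strategic regret up to universal constants, for every discount factor $\gamma$, every $\pi<1$ and all large horizons $T$. It grows as $\sqrt T$, even if the seller knows the valuation. We also show that for $\gamma>1/2$ every logarithmic guarantee is fragile: an algorithm with regret $R\geq1$ against a buyer who trusts the seller has regret of order at least $T/R$ against one with any fixed amount of doubt. For $\gamma<1/2$ this conflict disappears. Our algorithm also removes the need for commitment. If the buyer thinks it possible that the seller runs it, then in every Nash equilibrium he collects the full surplus up to $O(\sqrt T)$.
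\end{abstract}

\section{Introduction}

An advertising exchange sells similar impressions to the same advertiser many times. Often there is no competing bid, and the reserve acts as a posted price. The exchange would like to learn the advertiser's valuation from past sales, and the advertiser has every reason to hide it. \citet{ARS} modeled this as a game of $T$ rounds against a buyer with discount factor $\gamma$, and measured the seller's loss by his \emph{strategic regret}. With $H=1/(1-\gamma)$, they proved an upper bound of $O(H\sqrt T)$ and a lower bound of $\Omega(H)$.

\citet{MM} showed that monotone algorithms cannot improve on $\sqrt T$. They then reached $O(H\log T\log\log T)$ by adding penalty rounds to the search of \citet{KL}. Later work obtained $O(H\log H\log\log T)$ \citep{Drutsa}, $O(\log T+H\log H)$ \citep{HLNW} and, with menus in place of prices, $O(H)$ \citep{Zuo}.

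All of these results assume that the seller announces his algorithm and that the buyer believes him completely. This is a lot to ask. The buyer cannot inspect the code, and penalty rounds cost the seller revenue, so she may well suspect that he will relent. Dropping commitment altogether leads to the ratchet effect, where a patient buyer refuses to reveal anything and the seller charges the lowest valuation in nearly every round \citep{HT,SchmidtJET,DPS}. How much trust does the seller need in order to learn?

We study a buyer who holds an arbitrary prior over pricing algorithms and maximizes her expected discounted surplus under it. The only restriction is that the true algorithm has prior probability at least $\pi$. This is the \emph{grain of truth} condition from Bayesian learning in games \citep{KalaiLehrer}, and $\pi=1$ gives the usual model.

The closest ideas come from the theory of reputation. \citet{FL} observed that a Bayesian opponent can be surprised only a bounded number of times. Against a forward-looking opponent this is not enough, since her beliefs about actions she never tries are never corrected \citep{SchmidtEcta,CST}. The obstacle can be overcome by noisy monitoring \citep{CFLP} or by increasingly long punishments \citep{ET}. Those theorems concern the limit of a very patient player whose strategy is tailored to the opponent's payoffs. Our upper bound borrows both the counting of surprises and the use of punishments. Here, however, the opponent's payoff must be learned while her doubts are being removed, and we ask for the optimal rate.

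We first show that for $\gamma>1/2$ and $\pi<1$, every posted-price algorithm with polylogarithmic strategic regret has regret $T/\mathrm{polylog}\,T$ against some doubting buyer (Section~\ref{sec:fragile}). The threshold $1/2$ is sharp. We then give an algorithm with regret $O(\sqrt T)$ for every $\gamma<1$ and $\pi>0$ (Section~\ref{sec:alg}), and prove that its dependence on all three of $T$, $\gamma$ and $\pi$ is optimal (Section~\ref{sec:lower}). To our knowledge, this is the first sublinear strategic regret bound against a buyer whose beliefs are otherwise unrestricted. Section~\ref{sec:nash} derives the consequence for a seller who cannot commit.

\section{Setup}
\label{sec:setup}

In each round $t=1,\dots,T$ the seller posts a price $p_t\in[0,1]$, and the buyer accepts it ($a_t=1$) or rejects it ($a_t=0$). An algorithm chooses $p_t$, possibly at random, from the earlier prices and decisions. The buyer has a private valuation $v\in[0,1]$ and a discount factor $\gamma\in(0,1)$, and her surplus is $\sum_t\gamma^{t-1}a_t(v-p_t)$. We write $H=1/(1-\gamma)$, which is $T_\gamma$ in \citet{MM}.

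\begin{definition}
A buyer has \emph{trust} $\pi\in(0,1]$ in an algorithm $\A$ if she maximizes her expected surplus under the belief that the seller runs $\A$ with probability $\pi$ and some randomized algorithm $\B$ with probability $1-\pi$. When the seller does run $\A$, his regret is
\[
\R_\pi(\A,v)=\sup\ \E\Big[Tv-\sum_{t=1}^T a_tp_t\Big],\qquad \R_\pi(\A)=\sup_{v\in[0,1]}\R_\pi(\A,v),
\]
where the first supremum is over $\B$ and over the buyer's optimal strategies.
\end{definition}

Every prior that gives $\A$ probability at least $\pi$ has this form. We call a buyer with $\pi=1$ \emph{trusting}, so $\R_1$ is the usual strategic regret. The \emph{worth} of a decision in round $t$ is the best expected surplus that the buyer can obtain from round $t$ on by making it, under her belief and discounted to round $t$. Because $\pi>0$, an optimal strategy almost surely makes decisions of maximal worth when it faces $\A$.

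Our bounds are expressed through the functions
\begin{equation}\label{eq:D}
\theta(u)=1-\gamma+\gamma u,\qquad
D(u)=\int_u^1\frac{\gamma\,ds}{s\,\theta(s)}=\gamma H\ln\Big(1+\frac{1-u}{uH}\Big).
\end{equation}
We abbreviate $\theta=\theta(\pi)$, $D=D(\pi)$ and $\rho=H\ln(16/\theta)$. The quantity $H\theta(u)=1+u\gamma H$ is the value of one unit of surplus now, together with a promise of one unit in every later round that is believed with probability $u$. It will turn out that $\rho$ is the right length for a penalty, and that $D$ bounds the total amount by which doubt can distort the buyer's answers.

\begin{theorem}\label{th:main}
There are universal constants $C_1,C_2>0$ such that for all $\gamma,\pi\in(0,1)$ and all $T\geq T_0(\gamma,\pi)$,
\[
C_1\sqrt{\rho DT}\ \leq\ \inf_\A\R_\pi(\A,1)\ \leq\ \inf_\A\R_\pi(\A)\ \leq\ C_2\sqrt{\rho DT}.
\]
The infima are over randomized algorithms, and a deterministic algorithm attains the upper bound.
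\end{theorem}

For $\gamma\geq1/2$ the rate has three regimes:
\[
\sqrt{\rho DT}\ \asymp\
\begin{cases}
\sqrt{(1-\pi)HT} & \text{if } 1/2\leq\pi<1,\\[2pt]
\sqrt{HT\ln(1/\pi)/\pi} & \text{if } 1/H\leq\pi\leq1/2,\\[2pt]
H\sqrt{T\,\ln H\,\ln\big(2/(\pi H)\big)} & \text{if } \pi\leq1/H.
\end{cases}
\]

To see why doubt matters, consider the penalized fast search of \citet{MM}. Its first price is $1/2$, and it never goes below an accepted price or above a rejected one. Let $v=1/2+\delta$ with $\delta=\gamma(1-\pi)/4$. Suppose the buyer thinks that, with probability $1-\pi$, a rejection in the first round will make the seller give the good away. Accepting is worth at most $\delta H$, while for large $T$ rejecting is worth at least $2\delta H$. She rejects, and the regret is at least $\delta T$. Her hope is refuted in the next round, but the algorithm never asks again.

\section{Fast algorithms are fragile}
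\label{sec:fragile}

One might hope to repair the example by occasionally retrying a higher price. We show that every such repair is expensive against trusting buyers. We first describe the beliefs used in both of our lower bounds. They combine a fear, which the buyer never tests, with a hope, which is slowly used up. The following estimates are proved in Appendix~\ref{app:pibar}.

\begin{lemma}\label{lem:pibar}
Let $\pi<1$, let $\bp\in(\pi,1)$ solve $D(\bp)=D/2$, and put $\bt=\theta(\bp)$. Then
\[
\bt\leq4\theta,\qquad \ln\frac{\bp}{\pi}\geq\frac{\bt D}{8\gamma},\qquad 1-\bp\geq\frac{\bt\min(1,D)}{5}.
\]
\end{lemma}

Fix an algorithm $\A$. Let $W^w_t$ be the optimal continuation surplus of a trusting buyer with valuation $w$ who has just seen $p_t$, with $W^w_{T+1}=0$. Let $\E_t^a$ denote expectation under $\A$ given the history through $p_t$ and the decision $a_t=a$. Then
\begin{equation}\label{eq:bellman}
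W_t^w=\max_{a\in\{0,1\}}\big\{a(w-p_t)+\gamma\,\E_t^aW^w_{t+1}\big\}.
\end{equation}
Choose a price $\zeta>0$ that $\A$ posts with probability zero whatever the buyer does. There are finitely many decision sequences, so all but countably many prices qualify, and $\zeta$ can be arbitrarily small. We say that the seller \emph{gives up} after round $t$ if he posts $\zeta$ and then $0$ forever. A buyer with $v=1$ recognizes this at once. Her surplus from round $t+1$ on is then
\[
G_t=H(1-\gamma^{T-t})-\zeta .
\]

\begin{lemma}\label{lem:belief}
Mark some decisions as \emph{forbidden}, depending on the history. To each history through $a_t$ assign a \emph{hazard} $q_t\in[0,1/2]$, so that along every history
\begin{equation}\label{eq:budget}
\sum_tq_t\leq\frac{\bt D}{16\gamma}.
\end{equation}
There is a buyer with $v=1$ and trust $\pi$ for whom the following holds against $\A$, as long as she has made no forbidden decision.
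\begin{enumerate}
\item[(a)] A forbidden decision $a$ is worth at most $a(1-p_t)+\gamma\bp\,\E^a_tW^1_{t+1}$.
\item[(b)] After a permitted decision, she believes that the seller gives up with probability $q_t$ and otherwise draws $p_{t+1}$ according to $\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\pi_t=\pi/\prod_{s<t}(1-q_s)$. Since $1-q_s\geq e^{-2q_s}$, Lemma~\ref{lem:pibar} and \eqref{eq:budget} give $\pi_t\leq\bp$ for all $t$. In particular $q_t=1-\pi_t/\pi_{t+1}\leq1-\pi_t$. Let $\B$ copy $\A$ until one of two things happens. After a forbidden decision, $\B$ posts $1$ forever. After a permitted decision, it gives up with probability $q_t/(1-\pi_t)$. Until then, the posterior probability of $\A$ is $\pi_t$ by Bayes' rule, which proves (b). After a forbidden decision the buyer earns nothing from $\B$ and at most $\E^a_tW^1_{t+1}$ from $\A$, which proves (a).
\end{proof}

Threats of this kind are familiar from \citet{SchmidtEcta} and from the dogmatic priors of \citet{LH}. The difficulty here is to meet \eqref{eq:budget}.

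\begin{theorem}\label{th:tradeoff}
Let $\gamma>1/2$, $\kappa=2\gamma-1$, $\pi<1$ and $T\geq2H\ln(16/\kappa)$. Every randomized algorithm $\A$ satisfies
\[
\R_\pi(\A)\ \geq\ 2^{-15}\kappa^2\,T\,\min\Big\{1,\ \frac{HD}{\R_1(\A)+H}\Big\}-H .
\]
\end{theorem}

\begin{proof}
Put $R=\R_1(\A)$, $\delta=2^{-12}\kappa^2\min\{1,HD/(R+H)\}$ and $w=1-\delta$, and take $\zeta\leq\delta$. Let $\sigma$ be a pure strategy attaining the maximum in \eqref{eq:bellman} for valuation $w$. We construct a buyer with $v=1$ who imitates $\sigma$. She needs hope mainly when $\sigma$ rejects, which happens only $O(R)$ times in expectation.

\emph{The belief.} Consider the play of $\sigma$ against $\A$, and let $\E_t$ denote expectation given the history through $p_t$. Write $U_t=W^w_t\in[0,H]$ and $g_t=a_t(w-p_t)\in[-\delta,1]$, so that $U_t=g_t+\gamma\E_tU_{t+1}$. Summing over $t$ gives $\E\sum_tg_t\geq H^{-1}\sum_t\E U_t$. Since $w\geq1/2$,
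\begin{equation}\label{eq:trusting}
R\ \geq\ \frac12\,\E\sum_t(1-a_t)+\frac1H\sum_t\E U_t .
\end{equation}
Define $\psi_t=(U_t-H/2)^+$ and
\[
\mu_t=(1-a_t)+\mathbf 1\{U_t>H/2\}+\gamma\E_t\psi_{t+1}-\psi_t .
\]
If $U_t>H/2$, then $\gamma\E_t\psi_{t+1}\geq U_t-g_t-\gamma H/2\geq\psi_t-1$. Hence $\mu_t\geq0$ in all cases, and $\mu_t\leq2+H/2\leq2H$. The terms in $\psi$ have a nonpositive expected sum, so \eqref{eq:trusting} gives $\E\sum_t\mu_t\leq2R$.

Let $\tau$ be the first $t$ with $\mu_1+\dots+\mu_t>4R$, or $\lfloor T/2\rfloor$ if that comes earlier. By Markov's inequality $\tau=\lfloor T/2\rfloor$ with probability at least $1/2$, so $\E\tau\geq T/6$. Forbid every departure from $\sigma$ in rounds $t\leq\tau$. With $\alpha=64\delta\bt/(\kappa^2H)$, set
\[
q_t=\alpha\mu_t\quad(t<\tau),\qquad q_\tau=\alpha H,
\]
and let all other hazards be zero. Each hazard is at most $2\alpha H\leq1/2$. Their sum is at most $\alpha(4R+H)\leq\bt D/16$, so Lemma~\ref{lem:belief} applies.

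\emph{The value of imitation.} Let $Q_t$ be the buyer's expected continuation surplus if she follows $\sigma$ until the seller gives up and accepts everything afterwards. Then
\[
Q_t=g_t+\delta a_t+\gamma(1-q_t)\E_tQ_{t+1}+\gamma q_tG_t .
\]
For $t<T$ we have $G_t\geq wH(1-\gamma^{T-t})\geq U_{t+1}$, so $Q_t\geq U_t$ by backward induction. We claim that also
\begin{equation}\label{eq:Z}
Q_t\ \geq\ Z_t:=U_t+\delta\bt\,(H-8\psi_t/\kappa)\qquad\text{for }t\leq\tau .
\end{equation}
This is immediate if $\psi_t\geq\kappa H/8$. Otherwise $\gamma\E_tU_{t+1}\leq H/2+\kappa H/8+\delta$. The condition on $T$ and the identity $\gamma H=H/2+\kappa H/2$ give $\gamma G_t\geq H/2+7\kappa H/16-\delta$. Therefore
\begin{equation}\label{eq:room}
\gamma\big(G_t-\E_tU_{t+1}-\delta\bt H\big)\ \geq\ 5\kappa H/16-2\delta H\ \geq\ \kappa H/8 .
\end{equation}
At $t=\tau$ this yields $Q_t\geq U_t+q_t\kappa H/8\geq Z_t$. For $t<\tau$, backward induction and \eqref{eq:room} yield
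\begin{align*}
Q_t&\geq g_t+\delta a_t+\gamma\E_tZ_{t+1}+q_t\kappa H/8\\
&=U_t+\delta a_t+\gamma\delta\bt H+\frac{8\delta\bt}{\kappa}\big(\mu_t-\gamma\E_t\psi_{t+1}\big)\\
&\geq U_t+\delta\bt+\gamma\delta\bt H-\frac{8\delta\bt}{\kappa}\psi_t\ =\ Z_t .
\end{align*}
This proves \eqref{eq:Z}.

\emph{The value of departing.} Since $W^1_{t+1}<W^w_{t+1}+\delta H$, Lemma~\ref{lem:belief}(a) shows that a forbidden decision $a$ is worth strictly less than
\[
a(w-p_t)+\gamma\bp\,\E^a_tW^w_{t+1}+\delta\bt H\ \leq\ \bp U_t+(1-\bp)\min(1,U_t)+\delta\bt H ,
\]
where we used \eqref{eq:bellman}. If $U_t\leq H/2$, the right side is at most $Z_t$. If $U_t>H/2=1+\kappa H/2$, it is at most $U_t-(1-\bp)\kappa H/2+\delta\bt H$, which is at most $U_t$ by Lemma~\ref{lem:pibar}. In both cases it is at most $Q_t$.

So every optimal strategy follows $\sigma$ through round $\tau$. With $v=1$ no round has negative regret, and the regret is at least
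\[
\E\sum_{t\leq\tau}(\delta+g_t)=\delta\,\E\tau+\E\sum_{t\leq\tau}(U_t-\gamma U_{t+1})\ \geq\ \delta T/6-H. \qedhere
\]
\end{proof}

For any fixed $\gamma>1/2$, one percent of doubt thus turns a regret of $O(\log\log T)$ into $\Omega(T/\log\log T)$. The restriction on $\gamma$ is necessary.

\begin{proposition}\label{prop:half}
Let $\gamma<1/2$ and $\pi\in(0,1)$. For all large $T$ there is an algorithm $\A$ with $\R_1(\A)=O(\log^2T)$ and $\R_\pi(\A)=O(\sqrt{\rho DT})$.
\end{proposition}

When $\gamma<1/2$, one round outweighs the whole future. A rejection then proves an upper bound on $v$ whatever the buyer believes, and the seller can pay a trusting buyer to provide this proof. The details are in Appendix~\ref{app:half}.

\section{An optimal algorithm}
\label{sec:alg}

Theorem~\ref{th:tradeoff} shows that the seller must keep testing higher prices. He must also choose incentives that survive doubt. A reward for accepting is never seen by a buyer who rejects, so she can go on disbelieving it. A penalty for rejecting is seen every time, and each time it is carried out she has less reason to doubt it.

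Algorithm~\ref{alg:hps}, \emph{harmonic penalized search}, works in phases. The price climbs from a base $b$ in blocks of $r$ rounds until it is rejected. A penalty follows, and the next phase starts slightly below the last price that was accepted for a whole block. Penalty rounds are due to \citet{MM}, the squaring of $\epsilon$ to \citet{KL}, and the revisiting of rejected prices to \citet{Drutsa}. The new element is the speed of the climb. Once $p-b\geq\epsilon$, the quantity $1/(p-b)$ falls by a nearly constant amount per block. An underestimate of any size is therefore corrected within $O(r/x)$ rounds, at a cost proportional to its size.

\begin{algorithm}[h]
\caption{$\HPS_{r,x}$, for an integer $r\geq1$ and a precision $x\in(0,1/2]$.}
\label{alg:hps}
\begin{algorithmic}
\State $b\gets0$, \ $\epsilon\gets1$
\Loop \Comment{one phase; stop when $T$ rounds have been played}
\State $p\gets b$, \ $c\gets b$
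\Repeat
\State Offer $p$ for a block of $r$ rounds, stopping at the first rejection
\If{all $r$ offers were accepted}
\State $c\gets p$, \ $p\gets\min\{1,\ p+\max(p-b,\epsilon)^2/6\}$
\EndIf
\Until{an offer is rejected}
\State Offer price $1$ for $r$ rounds and ignore the answers
\State $b\gets\max(0,c-5x)$, \ $\epsilon\gets\max(x,\epsilon^2/2)$
\EndLoop
\end{algorithmic}
\end{algorithm}

Fix a buyer with trust $\pi$ and a play that occurs with positive probability. Let $g_t=a_t(v-p_t)$. Let $\pi_t$ be her posterior probability of the true algorithm after seeing $p_t$, and let $V_t\in[0,H]$ be the worth of her decision. The first lemma bounds how far her expectations can exceed what she actually receives.

\begin{lemma}\label{lem:surprise}
There are $d_1,\dots,d_T\geq0$ with $\sum_td_t\leq D$ such that, with $\omega_t=\sum_{s\geq t}\gamma^{s-t}d_s$,
\begin{align}
V_t&\leq\sum_{s\geq t}\gamma^{s-t}g_s+H\omega_t,\label{eq:V1}\\
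\frac{V_t}{\theta(\pi_t)}&\leq\frac1\theta\sum_{s\geq t}\gamma^{s-t}g_s^++H\omega_t.\label{eq:V2}
\end{align}
\end{lemma}

\begin{proof}
The algorithm is deterministic, so $\pi\leq\pi_1\leq\dots\leq\pi_T$. Set $\pi_{T+1}=\pi_T$ and $V_{T+1}=0$. By Bayes' rule, the buyer gives probability $q_t=1-\pi_t/\pi_{t+1}$ to a next price different from the true one. Hence
\begin{equation}\label{eq:step}
V_t\leq g_t+\gamma\frac{\pi_t}{\pi_{t+1}}V_{t+1}+\gamma q_tH .
\end{equation}
Put $d_t=\gamma q_t/\theta(\pi_t)$. The function $u/\theta(u)$ is increasing, so
\[
d_t=\frac{\gamma\pi_t}{\theta(\pi_t)}\int_{\pi_t}^{\pi_{t+1}}\frac{du}{u^2}\leq\int_{\pi_t}^{\pi_{t+1}}\frac{\gamma\,du}{u\,\theta(u)},
\]
and $\sum_td_t\leq D$. From \eqref{eq:step} we get $V_t\leq g_t+\gamma V_{t+1}+Hd_t$, which gives \eqref{eq:V1}. Dividing \eqref{eq:step} by $\theta(\pi_t)$ and using the same monotonicity,
\[
\frac{V_t}{\theta(\pi_t)}\leq\frac{g_t^+}{\theta}+\gamma\frac{V_{t+1}}{\theta(\pi_{t+1})}+Hd_t,
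\]
which gives \eqref{eq:V2}.
\end{proof}

Let $K$ be the number of phases started. Let $b_k$ and $\epsilon_k$ be the values of $b$ and $\epsilon$ at the start of phase $k$, and let $c_k$ be the final value of $c$ in that phase. Put $y_k=\max(c_k-b_k,\epsilon_k)\leq1$. The next proposition says that each phase locates $v$, up to errors whose total over the whole game is $O(D)$.

\begin{proposition}\label{prop:errors}
Let $r\geq\rho$. There are $\xi_k,\xi'_k\geq0$ with $\sum_k\xi_k\leq5D/4$ and $\sum_k\xi_k'\leq5D/4$ such that for every $k<K$,
\begin{align}
v-c_k&\leq y_k^2/2+x/2+\xi_k,\label{eq:under}\\
c_k-v&\leq x/2+\xi'_k\qquad\text{if }c_k>b_k.\label{eq:over}
\end{align}
\end{proposition}

\begin{proof}
Put $\lambda=\gamma^r\leq e^{-r/H}\leq\theta/16$ and $m=v-c_k$. Let $t$ be the round of the rejection that ends the climb in phase $k$. Since $k<K$, we have $t+r<T$. The buyer gains nothing in round $t$ or in the penalty. Phase $k+j$ starts after round $t+jr$, and its prices are at least $c_k-5xj$. Thus
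\begin{equation}\label{eq:future}
\sum_{s\geq t}\gamma^{s-t}g_s^+\ \leq\ \lambda Hm^++5xH\sum_{j\geq1}\lambda^j\ \leq\ \theta H\Big(\frac{m^+}{16}+\frac x3\Big).
\end{equation}

Set $\xi_k=8\omega_t/7$. To prove \eqref{eq:under} we may assume $m>2y_k^2/5$. Had the buyer kept accepting, the prices in rounds $t,\dots,t+r$ would have been at most two increments above $c_k$, hence at most
\[
c_k+y_k^2/6+(7y_k/6)^2/6\ \leq\ c_k+2y_k^2/5 .
\]
Accepting exactly the prices below $v$ from round $t$ on never loses, whichever algorithm she faces. Therefore
\[
V_t\geq\Big(m-\frac{2y_k^2}5\Big)\Big(1+\pi_t\sum_{j=1}^r\gamma^j\Big)\geq\frac{15}{16}\Big(m-\frac{2y_k^2}5\Big)H\theta(\pi_t).
\]
With \eqref{eq:V2} and \eqref{eq:future}, this gives $\frac{15}{16}m-\frac38y_k^2\leq\frac m{16}+\frac x3+\omega_t$, and \eqref{eq:under} follows.

If $c_k=b_k$, set $\xi'_k=0$. Otherwise let $t'$ be the first round of the last fully accepted block of the phase, and set $\xi'_k=8\omega_{t'}/7$. To prove \eqref{eq:over} we may assume $c_k>v$. The buyer loses $c_k-v$ in each of the $r$ rounds of that block, and gains nothing between its end and round $t$. By \eqref{eq:V1} and \eqref{eq:future},
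\[
0\leq V_{t'}\leq-\tfrac{15}{16}H(c_k-v)+Hx/3+H\omega_{t'},
\]
and \eqref{eq:over} follows.

The rounds $t$ of different phases are at least $r$ apart, and so are the rounds $t'$. Over any such set of rounds $\sum\omega_t\leq D/(1-\lambda)\leq16D/15$. Finally, $\frac87\cdot\frac{16}{15}<\frac54$.
\end{proof}

\begin{theorem}\label{th:upper}
For all $T$, $\gamma\in(0,1)$, $\pi\in(0,1]$, $x\in(0,1/2]$ and $r\geq\rho$,
\begin{equation}\label{eq:upper}
\R_\pi(\HPS_{r,x})\ \leq\ 15r\Big(\log_2\log_2\frac2x+2\Big)+25xT+\frac{103\,rD}{x}.
\end{equation}
\end{theorem}

\begin{proof}
The regret is at most $vT$, so assume $v\geq4x$. Let $u_k=v-b_k$ and $z_k=(u_k-\epsilon_k)^+$. Note that $z_1=0$ and $\epsilon_k=\max(x,2^{1-2^{k-1}})$.

\emph{The cost of a phase.} We claim that $z_{k+1}\leq\frac34z_k+\frac{11}2x+\xi_k$ for $k<K$. We have $u_{k+1}\leq v-c_k+5x$, so this is clear if $c_k\geq v$. Otherwise $y_k\leq\epsilon_k+z_k\leq1$. Since $\epsilon_k\leq1/2$ for $k\geq2$,
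\[
\frac{y_k^2}2\leq\frac{\epsilon_k^2}2+\frac{z_k(1+\epsilon_k)}2\leq\epsilon_{k+1}+\frac34z_k ,
\]
and \eqref{eq:under} proves the claim. Unrolling it gives $u_k\leq\epsilon_k+22x+z'_k$, where $z'_k\geq0$ and $\sum_kz_k'\leq4\sum_k\xi_k\leq5D$.

In phase $k$, at most $6/\epsilon_k+1$ blocks have $p<1$ and $p-b_k<\epsilon_k$. After these, $1/(p-b_k)$ falls by at least $1/7$ per block until $p=1$. So at most $13/\epsilon_k$ blocks have a price below $1$. Each sale in these blocks has regret at most $u_k$, and a sale at price $1$ has none. A phase has at most $r+1\leq2r$ rejections. The total regret is therefore at most
\begin{equation}\label{eq:K}
2rK+13rK+22xT+\frac{13r}{x}\cdot5D .
\end{equation}

\emph{The number of phases.} Set aside the last phase and those with $\epsilon_k>x$. There are at most $\log_2\log_2(2/x)+2$ of these. Every other phase is of one of three kinds.
\begin{enumerate}
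\item[(i)] $c_k-b_k\geq x$. The phase contains at least $6/x$ full blocks, so there are at most $xT/(6r)$ such phases.
\item[(ii)] $c_k-b_k<x$ and $u_k\geq3x$. Then $y_k=x$ and $v-c_k>2x$, so \eqref{eq:under} gives $\xi_k\geq x$. There are at most $5D/(4x)$ such phases.
\item[(iii)] $c_k-b_k<x$ and $u_k<3x$.
\end{enumerate}
To count the third kind, let $\phi_k=(4x-u_k)^+$. Since $v\geq4x$, we have $\phi_1=0$ and $\phi_{k+1}=(c_k-v-x)^+$. In a phase of the third kind $\phi_k>x$ and $\phi_{k+1}\leq(\phi_k-4x)^+$, so $\phi$ falls by at least $x$. In any phase $k<K$, either $c_k=b_k$ and $\phi_{k+1}\leq\phi_k$, or $\phi_{k+1}\leq\xi'_k$ by \eqref{eq:over}. The total increase of $\phi$ is thus at most $5D/4$, and there are at most $5D/(4x)$ phases of the third kind. Substituting these counts in \eqref{eq:K} gives \eqref{eq:upper}.
\end{proof}

Taking $r=\lceil\rho\rceil$ and $x=\sqrt{rD/T}$ proves the upper bound of Theorem~\ref{th:main}, since the first term of \eqref{eq:upper} is negligible for large $T$.

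The seller does not need to know $\pi$. Since $\theta\geq1/H$, the choice $r=\lceil H\ln(16H)\rceil$ is valid for every $\pi>0$ and every smaller discount factor. With $x=T^{-1/2}$ and $\gamma$ fixed, it gives regret $O(\sqrt T\ln(e/\pi))$ for all $\pi$ at once. If $\gamma$ is unknown as well, $r=\lceil\ln\ln T\rceil$ gives $O(\sqrt T\log\log T)$ for every fixed $\gamma$ and $\pi$.

Other values of $x$ trace out the trade-off of Section~\ref{sec:fragile}. For $\rho\log\log T\leq R\leq T/2$, the choice $r=\lceil\rho\rceil$, $x=R/T$ gives $\R_1=O(R)$ and $\R_\pi=O(R+\rho DT/R)$. This matches Theorem~\ref{th:tradeoff} within a factor $O(\kappa^{-2}\ln(16/\theta))$, which does not depend on $T$ or $R$. For $\pi=1$ and $x=1/T$ the bound is $O(H\log\log T)$, which removes the factor $\log H$ from that of \citet{Drutsa}.

\section{Lower bound}
\label{sec:lower}

Since $\R_\pi\geq\R_1$, Theorem~\ref{th:tradeoff} already forces regret $\Omega(\sqrt T)$ when $\gamma>1/2$. We now obtain the exact rate, for every $\gamma$ and with the valuation known. The buyer will repeatedly refuse good offers. If the seller tolerates this, she needs no hope to continue. If he punishes it, his promises need about $\rho$ rounds to regain their value, and in the meantime very little hope keeps her from buying.

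\begin{theorem}\label{th:lower}
Let $\gamma,\pi\in(0,1)$ and $T\geq T_0(\gamma,\pi)$. Every randomized algorithm $\A$ satisfies $\R_\pi(\A,1)\geq C_1\sqrt{\rho DT}$, where $C_1>0$ is universal.
\end{theorem}

\begin{proof}
Write $W_t=W^1_t$ and $m_t=1-p_t$. Divide time into blocks of $h=\lfloor H\rfloor$ rounds. Then $h\geq H/2$, $\gamma^{h-1}\geq1/e$ and $\gamma^h\leq e^{-1/2}$. Let $\ell$ be the largest integer $\ell\geq0$ with $\gamma^{2h\ell}\geq100\bt$, or $0$ if there is none. Put $\eta=\gamma^{h\ell}$ and $L=(\ell+1)h$.

If $\bt\leq1/100$, as is the case when $\ell\geq1$, then $H\geq100$ and $\gamma^h\geq1/4$. The maximality of $\ell$ and Lemma~\ref{lem:pibar} then give $16^{-(\ell+1)}\leq100\bt\leq400\theta$. These inequalities also hold if $\bt>1/100$. Hence $\ln(16/\theta)\leq12(\ell+1)$ and $\rho\leq24L$. Define
\[
y=\sqrt{LD/T},\qquad\Lambda=yH/24,\qquad M=\lfloor D/(288y)\rfloor .
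\]
Take $\zeta\leq1/8$, and choose $T_0$ so that $T\geq8L$ and $y\leq\min\{\gamma/72,\ D/288,\ 1/(\ell+1)\}$.

\emph{Boycotts.} Call a block a \emph{boycott of level $u$} if acceptance is forbidden in each of its rounds with $m_t\leq u$ and $W_t\leq uH$. By Lemma~\ref{lem:belief}(a) and \eqref{eq:bellman}, a forbidden acceptance is worth at most
\begin{equation}\label{eq:tempt}
(1-\bp)m_t+\bp W_t\leq u\bt H .
\end{equation}
Call the boycott \emph{funded} if the hazard after its last round is $6u\bt/\gamma$. All other hazards will be zero. Every boycott will end by round $T/2+2L\leq T-H$, so that $G_t\geq H/2$. In a funded boycott, rejecting until the end of the block is then worth at least $\gamma^h(6u\bt/\gamma)H/2>u\bt H$. So the buyer makes no forbidden decision there.

Suppose a boycott starts in round $s$ and the buyer makes no forbidden decision in it. Each accepted round has $m_t>u$ or $W_t>uH$. Given the history through $p_s$, \eqref{eq:bellman} shows that $\E\sum a_tm_t\leq eW_s$ over the block and $\E W_t\leq eW_s$ in each of its rounds. By Markov's inequality, the expected number of acceptances is at most $2eW_s/u$. Consequently, conditionally on any event determined by round $s$,
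\begin{equation}\label{eq:half}
\E W_s\leq uH/24\quad\Longrightarrow\quad\text{the block has at least $h/2$ rejections in expectation.}
\end{equation}

\emph{The belief.} Consider a block that starts in a round $s\leq T/2$, is not part of an earlier episode, and is preceded by fewer than $M$ costly episodes, where episodes are defined as follows. If $W_s>\Lambda$, the block is \emph{idle}. Otherwise it is a boycott of level $y$ and begins an \emph{episode}. After its last decision, let $\overline W$ be the conditional expectation under $\A$ of $W$ in the next round.
\begin{itemize}
\item If $\ell\geq1$ and $\overline W\geq2\eta^2\Lambda$, the episode continues for $2\ell$ blocks without boycotts.
\item Otherwise the episode is \emph{costly}. Its first boycott is funded and is followed by $\ell$ funded boycotts of level $2\eta y$.
\end{itemize}
Nothing is forbidden outside boycotts. Each hazard is at most $12y/\gamma\leq1/2$. Since $2\eta\ell\leq2\ell e^{-\ell/2}\leq2$, the hazards of a costly episode sum to at most $18y\bt/\gamma$. There are at most $M$ costly episodes, so \eqref{eq:budget} holds.

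We must check that the buyer also respects the first boycott of an episode. Suppose she rejects until its end. If the episode turns out costly, her discounted expected surplus exceeds $y\bt H$ as above. If not, she can play as a trusting buyer until the next episode starts, and reject from then on. That start is at least $2\ell h$ rounds away and has $W\leq\Lambda$. This plan yields at least
\[
\gamma^h(\overline W-\eta^2\Lambda)\geq\eta^2\Lambda/4\geq\tfrac{100}{96}\,y\bt H .
\]
By \eqref{eq:tempt}, no optimal strategy makes a forbidden decision.

\emph{The regret.} Fix an optimal strategy, and let $R=\E\sum_t(1-a_t)+\E\sum_ta_tm_t$ be the regret it causes. Let $I$, $J$ and $J'$ count idle blocks, episodes and costly episodes. The first boycott of each episode satisfies the hypothesis of \eqref{eq:half}. So does each later boycott of a costly episode, because by \eqref{eq:bellman} the expectation of $W$ at its start, given the first block, is at most $\overline W/\eta<2\eta\Lambda$. Thus $R\geq\frac h2(\E J+\ell\,\E J')$, and
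\begin{equation}\label{eq:J}
\E J\leq2R/h,\qquad\E J'\leq2R/L .
\end{equation}

Let $V_t$ be the worth of the buyer's decision in round $t$. At the start $s$ of an idle block she can play as a trusting buyer until the next episode, so $V_s\geq W_s-\gamma^h\Lambda\geq\Lambda/3$. On the other hand, Lemma~\ref{lem:belief}(b) gives $V_t\leq a_tm_t+\gamma\E^{a_t}_tV_{t+1}+\gamma Hq_t$. Unrolling this and summing over the starts of all blocks,
\[
\frac\Lambda3\,\E I\ \leq\ \frac1{1-\gamma^h}\,\E\sum_t(a_tm_t+\gamma Hq_t)\ \leq\ 3\big(R+18Hy\,\E J'\big)\ \leq\ 6R .
\]
Hence $h\,\E I\leq432R/y$.

Either $J'=M$, or every round up to $T/2$ lies in an idle block or an episode, in which case $hI+2LJ\geq T/3$. Using \eqref{eq:J}, $M\geq D/(576y)$ and $LD=y^2T$,
\[
1\ \leq\ \frac{\E J'}M+\frac3T\big(h\,\E I+2L\,\E J\big)\ \leq\ \frac R{yT}\,(1152+1296+12).
\]
So $R\geq\sqrt{LDT}/2460$, and $L\geq\rho/24$.
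\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Selling without commitment}
\label{sec:nash}

Theorem~\ref{th:upper} holds for arbitrary beliefs, so it holds for those that arise in equilibrium. Consider the game in which nothing is announced. The buyer's valuation is drawn from any distribution on $[0,1]$. Independently, the seller privately learns his type. With probability at least $\pi$ he is an automaton running $\HPS_{r,x}$ with $r\geq\rho$. With positive probability he is a revenue maximizer who chooses each price freely. Any other types may be present.

\begin{corollary}
In every Bayes--Nash equilibrium, the revenue maximizer earns at least $T\,\E[v]$ minus the right side of \eqref{eq:upper}. For the tuned algorithm and large $T$, this is $T\,\E[v]-O(\sqrt{\rho DT})$.
\end{corollary}

\begin{proof}
The equilibrium strategies of the seller's types form a prior over algorithms that gives $\HPS_{r,x}$ probability at least $\pi$. For almost every $v$, the buyer's strategy is optimal under this prior. The revenue maximizer can deviate to $\HPS_{r,x}$, and Theorem~\ref{th:upper} bounds his regret if he does.
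\end{proof}

Against a discounting buyer, an arbitrarily small probability of this one automaton therefore eliminates the ratchet effect over long horizons. The automaton does not depend on the distribution of valuations.

\section{Conclusion}

A seller can learn a strategic buyer's valuation without being believed, provided that she does not rule out his algorithm. The cost is $\Theta(\sqrt{\rho DT})$ for long horizons. For $\gamma>1/2$, the exponential improvement over $\sqrt T$ available in the usual model is incompatible with robustness to doubt. We have not determined the trade-off at $\gamma=1/2$ exactly, or the minimax rate for $T<T_0(\gamma,\pi)$. Our lower bounds concern what an algorithm can guarantee against all beliefs, so particular equilibria may be better for the seller. It would also be interesting to know the cost of doubt with several bidders, who can learn from one another's penalties.

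\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pibar}}
\label{app:pibar}

Let $o=(1-\pi)/\pi$ and $\bar o=(1-\bp)/\bp$. By \eqref{eq:D}, $1+\bar o/H=\sqrt{1+o/H}$. Since $\sqrt{1+s}-1\geq\frac25\min(s,1)$ for $s\geq0$, we get $\bar o\geq\frac25\min(o,H)$. Hence $\bp\leq\frac52\max(\pi,1/H)$. As $\theta\geq\max(\pi,1/H)$, this gives $\bt\leq1/H+\bp\leq4\theta$. Next,
\[
\frac D2=\int_\pi^{\bp}\frac{\gamma\,ds}{s\,\theta(s)}\leq\frac\gamma\theta\ln\frac{\bp}\pi\leq\frac{4\gamma}{\bt}\ln\frac{\bp}\pi .
\]
Finally, using $D\leq o$,
\[
\frac{1-\bp}{\bt}=\frac{\bar o}{1+\bar o/H}\geq\frac{\min(\bar o,H)}2\geq\frac{\min(o,H)}5\geq\frac{\min(D,1)}5 .
\]
These are the three claims. \qed

\subsection{Proof of Proposition~\ref{prop:half}}
\label{app:half}

Since $\gamma<1/2$, the number $\beta=1-\gamma H$ lies in $(0,1)$. Let $n=\lceil3\log_2T\rceil$. A \emph{pause} is a run of $n$ rounds at price $1$ whose answers are ignored. Seen from the round before a pause, all later surplus is worth at most $\nu=\gamma^nH\leq2/T^3$. The algorithm has four stages.
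\begin{enumerate}
\item Run $\lceil\log_2T\rceil$ steps of binary search on $[0,1]$, with a pause after each. Let $\hat v$ be the midpoint of the final interval.
\item Offer $p^*=\beta(\hat v+2/T)$. If it is accepted, go to stage 4. If it is rejected, offer price $0$ for $n$ rounds and go to stage 3.
\item Offer $(\hat v-2/T)^+$ until it is rejected, and then go to stage 4.
\item Pause, and then run $\HPS_{r,x}$ with $r=\lceil\rho\rceil$ and $x=\sqrt{rD/T}$.
\end{enumerate}
Let $T$ be large, so that $p^*\leq1$ and the first two stages, which take $O(\log^2T)$ rounds, fit in the horizon.

In stage 1, the buyer answers truthfully whenever the price differs from $v$ by more than $\nu$, provided she is trusting. In that case $|v-\hat v|\leq1/T$. In stage 2, rejecting is worth at least $\gamma Hv-\nu$ to her, and accepting at most $v-p^*+\nu$. The difference is $p^*-\beta v-2\nu\geq\beta/T-2\nu>0$, so she rejects. If $\hat v<2/T$, the whole regret is at most $vT\leq3$. Otherwise her surplus per round in stage 3 lies in $[1/T,3/T]$ and exceeds $\nu$, so she accepts until the end. Thus $\R_1(\A)=O(\log^2T)$.

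Now consider any buyer with trust $\pi$. Whatever she believes, rejecting $p^*$ is worth at most $\gamma Hv$ and accepting it is worth at least $v-p^*$. So stage 3 is reached only if $\beta v\leq p^*$, that is, if $v\leq\hat v+2/T$. Its regret is then at most $5$. The algorithm is deterministic, so her posterior probability of it is at least $\pi$ when $\HPS_{r,x}$ starts. Theorem~\ref{th:upper} applies to the remaining rounds and gives $\R_\pi(\A)=O(\log^2T+\sqrt{\rho DT})$. For large $T$ the second term dominates. \qed

\end{document}
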